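\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\tb}{\boldsymbol{\theta}}
\newcommand{\htb}{\widehat{\boldsymbol{\theta}}}
\newcommand{\pb}{\boldsymbol{\phi}}
\newcommand{\hV}{\widehat{V}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Reg}{\mathrm{R}}
\newcommand{\UCB}{\texttt{VA-MNL}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{A Short Proof of Variance-Adaptive Regret for Reinforcement Learning with Multinomial Logit Function Approximation}
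\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kim, Oh, Iyengar and Zeevi (2026) state the regret bound $\tilde O(dH\sqrt{\Sigma_K})$ for their algorithm \UCB\ on Markov decision processes with multinomial logit transitions. Here $d$ is the dimension, $H$ is the horizon, and $\Sigma_K$ is the transition variance accumulated over $K$ episodes. We give a short, self-contained proof for the same algorithm and tuning, in which the only concentration tool is Ville's inequality. The proof yields the stronger bound $\tilde O(dH^{3/2}\sqrt{\min\{K,\Sigma_K\}})$, with constants polynomial in the norm bounds of the model. Under its assumption of positive Fisher information, the stated theorem follows with a constant exponential in the norm bounds. We show that both this assumption and an exponential constant are necessary for every algorithm. In particular, the version with polynomial constants in the original appendix is false, and our bound is a tight replacement.
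\end{abstract}

\section{Introduction}

Reinforcement learning (RL) in large state spaces depends on transition models with few parameters. The multinomial logit (MNL) model of \citet{hwang2023model} applies a softmax to linear scores, so that every parameter defines a valid Markov decision process (MDP). Its curvature varies with the parameter, and much of the length of existing regret analyses comes from tracking that curvature.

\citet{kim2026} proposed \UCB, which combines an Online Newton Step (ONS) estimator with a second-order exploration bonus. Their main theorem bounds the regret by $\tilde O(dH\sqrt{\Sigma_K}+\kappa^{-1}d^{5/2}H^{5/2})$, where $\kappa$ is a lower bound on the Fisher information. Their proof uses self-concordance, a regret bound for the log-likelihood, a matrix Chernoff bound, two Bernstein-type martingale inequalities, several potential lemmas, and a long recursion for the variance of the optimistic values.

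None of these is needed beyond one scalar potential bound. The shorter argument also shows how the result must depend on $B$, the product of the feature and parameter norm bounds, which the original $O(\cdot)$ suppresses. Table~\ref{tab:comparison} places the results in context. Our contributions are the following.

\begin{table}[t]
\caption{Leading regret terms for MNL-MDPs. The total variance $\Sigma_K$ is defined in~\eqref{eq:sigma}, and $\bar\sigma_K^2$ is a normalized average variance of the optimal value function.}
\label{tab:comparison}
\centering\small
\begin{tabular}{lll}
\toprule
& Paper & Regret Bound\\
\midrule
Upper Bound & \citet{cho2024randomized,li2024provably} & $\tilde O(dH^2\sqrt K)$\\
& \citet{boudart2026} & $\tilde O(dH^2\bar\sigma_K\sqrt K)$\\
& \citet{kim2026}, proved here as Theorem~\ref{thm:main} & $e^{O(B)}\,\tilde O(dH\sqrt{\Sigma_K})$\\
& \textbf{This work (Theorem~\ref{thm:general})} & $\mathrm{poly}(B)\,\tilde O(dH^{3/2}\sqrt{\min\{K,\Sigma_K\}})$\\
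\midrule
Lower Bound & \citet{park2025infinite} & $\Omega(dH^{3/2}\sqrt K)$\\
& \textbf{This work (Theorem~\ref{thm:lower})} & $\Omega(dH^{3/2}\sqrt K)$ with $\Sigma_K\le K$, $B=1$\\
\bottomrule
\end{tabular}
\end{table}

\begin{itemize}
\item \textbf{Confidence ellipsoid from one identity:} The linearized ONS loss $z$ satisfies $\EE[ze^{-z}]=0$. This replaces all self-concordance and Bregman divergence estimates (Lemma~\ref{lem:moment} and Theorem~\ref{thm:ellipsoid}).

\item \textbf{No Hessian estimation:} Both parts of the bonus are controlled by the expected squared norm of the gradient that the algorithm already computes (Lemma~\ref{lem:potential}). The information matrix is never compared with the true Hessian.

\item \textbf{Total variance by one telescoping sum:} Within an episode, the optimistic values form a supermartingale in $[0,H]$. Their expected total variance is therefore at most $H^2$, with no error term (Lemma~\ref{lem:variance}).

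\item \textbf{The range of validity:} The rate $dH\sqrt{\Sigma_K}$ is unattainable if deterministic transitions are allowed, or if the constant must be polynomial in $B$ (Theorem~\ref{thm:lower}). We thus prove the main-text theorem of \citet{kim2026} and disprove the explicit formula in their Appendix~B.5. The upper bounds do not use this lower bound.
\end{itemize}

\section{Related Works}

\citet{hwang2023model} introduced MNL-MDPs. \citet{cho2024randomized} and \citet{li2024provably} removed $\kappa$ from the leading term of the regret. The algorithm and the target theorem of this paper are due to \citet{kim2026}. The closest other result is that of \citet{boudart2026}, who adapt to a different variance using an exploration phase, self-concordance, and a non-concave maximization. \citet{park2025infinite} proved the minimax lower bound by adapting the construction of \citet{zhou2021nearly}. Their instance has variance of order $1/H$ per step, which already suggests the obstruction in Theorem~\ref{thm:lower}. Our proof of that theorem is the standard hypercube argument on a simpler instance.

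Several steps of the upper bound have precedents. The ONS inequality and the log-determinant potential come from \citet{hazan2007logarithmic}. Converting online iterates into an ellipsoid follows \citet{abbasi2012online} and \citet{jun2017scalable}; see \citet{zhang2025onepass} for another route to online confidence sets. Combining a second-order regret bound with a moment condition on the linearized loss is the method of \citet{koolen2016combining} and \citet{wintenberger2021}. Lemma~\ref{lem:moment} verifies such a condition for the MNL model, using a scalar inequality familiar from \citet{faury2020improved}. Total variance arguments for regret go back at least to \citet{azar2017minimax}, and telescoping squared values appears in \citet{zhang2021horizon}, \citet{lee2025minimax} and \citet{goo2026}. Lemma~\ref{lem:variance} is the classical bound for bounded submartingales, applied to $H-\hV$ so that the bonuses have the favorable sign.

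\section{Multinomial Logit Markov Decision Process}

The learner interacts with an MDP with finite state space $\Scal$, finite action space $\Acal$ and known rewards $r(s,a)\in[0,1]$, for $K\ge2$ episodes of length $H$. The environment picks each initial state $s_{k,1}$. At step $h$ of episode $k$, the learner takes an action $a_{k,h}$ according to its policy $\pi_k$ and observes $s_{k,h+1}\sim\PP_h(\cdot\mid s_{k,h},a_{k,h})$. Let $V^\pi_h$ be the value function of a policy $\pi$, and let $V_h^\star$ and $Q_h^\star$ be the optimal value functions. The regret is
\[
\Reg_K:=\sum_{k=1}^K\big(V_1^\star(s_{k,1})-V_1^{\pi_k}(s_{k,1})\big).
\]

\begin{definition}[Multinomial Logit MDP]
There are known reachable sets $\Scal_h(s,a)$, known features $\pb(s'\mid s,a)\in\RR^d$ of norm at most $B_\Phi$, and unknown parameters $\tb_h^\star$ of norm at most $B_\theta$, such that $\PP_h(\cdot\mid s,a)=p_{\tb_h^\star}$, where
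\[
p_{\tb}(s')\propto\exp\big(\pb(s'\mid s,a)^\top\tb\big),\qquad s'\in\Scal_h(s,a).
\]
\end{definition}

When $(h,s,a)$ is understood, we regard $\pb$ as a function of $s'\in\Scal_h(s,a)$, take maxima over this set, and write $\EE_{\tb}$, $\VV_{\tb}$ and $\Cov_{\tb}$ for moments under $p_{\tb}$. We set $\PP_hV(s,a):=\EE_{\tb_h^\star}V$. The symbol $\EE_{k,h}$ denotes expectation given the history up to and including $(s_{k,h},a_{k,h})$, and $\EE_k:=\EE_{k,1}$. Throughout,
\[
B:=B_\Phi B_\theta,\qquad \ell_k:=\log(1+k/d),\qquad 0<\delta\le1/3 .
\]

\section{Multinomial Logit Parameter Estimation Procedure}

\subsection{Online Newton Step}

We keep the tuning of \citet{kim2026}, namely $\epsilon:=B_\Phi^2(1+4\log(d/\delta))$ and $\eta:=(e-1)(3+4B^2)$. Starting from $\tb_{0,h}=\mathbf 0$ and $\Hb_{0,h}=\epsilon\mathbf I_d$, the transition out of $(s_{k,h},a_{k,h})$ triggers the update
\begin{align*}
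\gb_{k,h}&:=\EE_{\tb_{k-1,h}}\pb-\pb(s_{k,h+1}),\qquad
\Hb_{k,h}:=\Hb_{k-1,h}+\gb_{k,h}\gb_{k,h}^\top,\\
\tb_{k,h}&:=\operatorname*{argmin}_{\|\tb\|_2\le B_\theta}
\big\|\tb-\big(\tb_{k-1,h}-\eta\Hb_{k,h}^{-1}\gb_{k,h}\big)\big\|_{\Hb_{k,h}}.
\end{align*}
The analysis of this update needs one property of the MNL model.

\begin{lemma}[Second Moment of the Linearized Loss]
\label{lem:moment}
Fix $(h,s,a)$ and $\tb$ with $\|\tb\|_2\le B_\theta$. Let $z:=(\EE_{\tb}\pb-\pb)^\top(\tb-\tb_h^\star)$. Then $|z|\le4B$ and
$\EE_{\tb_h^\star}[z^2]\le(1+4B)\,\EE_{\tb_h^\star}[z]$.
\end{lemma}

\subsection{Online to Confidence Set Conversion}

The estimator and the radius of \citet{kim2026} are
\[
\htb_{k,h}:=\Hb_{k,h}^{-1}\sum_{\nu=1}^k\gb_{\nu,h}\gb_{\nu,h}^\top\tb_{\nu-1,h},
\qquad
\beta_k:=\sqrt\epsilon B_\theta+\sqrt{\epsilon B_\theta^2+4\gamma_k},
\]
where $\gamma_k$ is an explicit increasing sequence, recalled in Appendix~\ref{app:radius}. There we check that
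\begin{equation}
2\epsilon B_\theta^2+\eta^2\Big(d\ell_k+3\log\frac H\delta\Big)\ \le\ \beta_k^2\ =\ O\Big(\eta^2d\log\frac k\delta\Big)
\qquad\text{for }k\ge2dH.
\label{eq:radius}
\end{equation}
The radii for $k<2dH$ play no role in the analysis.

\begin{theorem}[Confidence Ellipsoid]
\label{thm:ellipsoid}
With probability at least $1-\delta$, we have $\|\htb_{k,h}-\tb_h^\star\|_{\Hb_{k,h}}\le\beta_k$ for all $k\ge2dH$ and all $h\in[H]$.
\end{theorem}

We measure the uncertainty at step $(k,h)$ by the scalar
$\tau_{k,h}:=\EE_{k,h}\|\gb_{k,h}\|^2_{\Hb_{k-1,h}^{-1}}$.

\begin{lemma}[Expected Potential]
\label{lem:potential}
If $K>2dH$, then with probability at least $1-\delta$,
\[
\sum_{k=1}^K\EE_k\sum_{h=1}^H\tau_{k,h}\le T:=6dH\ell_K .
\]
\end{lemma}

\section{Variance-Adaptive MNL-MDP Algorithm}

In episode $k$, \UCB\ sets $\hV_{k,H+1}=0$ and computes, for $h=H,\dots,1$ and every $(s,a)$,
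\begin{align*}
\rho_{k,h}(s,a)&:=\max_{s'}\|\pb(s')\|^2_{\Hb_{k-1,h}^{-1}},\\
b_{k,h}(s,a)&:=\beta_{k-1}\big\|\Cov_{\htb_{k-1,h}}(\pb,\hV_{k,h+1})\big\|_{\Hb_{k-1,h}^{-1}}
+\beta_{k-1}^2\,\rho_{k,h}(s,a)\max_{s'}\hV_{k,h+1}(s'),\\
\hQ_{k,h}(s,a)&:=\min\big\{H,\ r(s,a)+\EE_{\htb_{k-1,h}}\hV_{k,h+1}+b_{k,h}(s,a)\big\},
\end{align*}
and $\hV_{k,h}(s):=\max_a\hQ_{k,h}(s,a)\in[0,H]$. It then acts greedily, breaking ties by a fixed rule. This is the algorithm of \citet{kim2026}, with the Hessian of the log-sum-exp function written as a covariance.\footnote{Where their displays and pseudocode differ, we follow their proofs: the iterate is projected, $\htb_{k,h}$ uses the iterates before each update, and the last bonus term is a product of two maxima.}

Call episode $k$ \emph{good} if $k>2dH$ and $\|\htb_{k-1,h}-\tb_h^\star\|_{\Hb_{k-1,h}}\le\beta_{k-1}$ for all $h$. This event is determined before the episode begins, so it can be used inside $\EE_k$.

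\begin{lemma}[Two-Sided Optimism]
\label{lem:optimism}
In a good episode $k$, for every $h$ and at every $(s,a)$,
\begin{align}
\hQ_{k,h}&\ge\min\{H,\ r+\PP_h\hV_{k,h+1}\},\label{eq:lowerQ}\\
\hQ_{k,h}&\le r+\PP_h\hV_{k,h+1}+2\beta_{k-1}\big\|\Cov_{\tb_h^\star}(\pb,\hV_{k,h+1})\big\|_{\Hb_{k-1,h}^{-1}}+4H\beta_{k-1}^2\rho_{k,h}.\label{eq:upperQ}
\end{align}
In particular, $\hV_{k,h}\ge V_h^\star$.
\end{lemma}

\section{Regret Analysis}

\citet{kim2026} define $\kappa>0$ as a lower bound on the eigenvalues of the Hessian of the log-sum-exp function. The full Hessian annihilates the all-ones vector, so the literal definition is never satisfied. We use the standard reading, in which one reference state is removed. It agrees with their binary example, where $\kappa=p(1-p)$.

\begin{definition}[Fisher Information Lower Bound]
\label{def:kappa}
An MNL-MDP has Fisher information lower bound $\kappa>0$ if every reachable set has at least two states, one of which is a reference state with zero feature, and
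\[
\VV_{\tb}[x]\ge\kappa\sum_{s'}x(s')^2
\]
for all $(h,s,a)$, all $\|\tb\|_2\le B_\theta$, and all functions $x$ on $\Scal_h(s,a)$ that vanish at the reference state.
\end{definition}

A zero feature can always be arranged by recentering, which at most doubles $B_\Phi$ \citep{park2025infinite}. The variance of a transition and its total along the realized path are
\begin{equation}
\sigma_h^2(s,a):=\max_{\|x\|_\infty\le1}\VV_{\tb_h^\star}[x]\le1,\qquad
\sigma_{k,h}^2:=\sigma_h^2(s_{k,h},a_{k,h}),\qquad
\Sigma_K:=\sum_{k=1}^K\sum_{h=1}^H\sigma^2_{k,h}.
\label{eq:sigma}
\end{equation}
The requirement of two reachable states is implicit in \citet{kim2026}, where $\sigma_h^2\ge4\kappa>0$ everywhere.

\begin{theorem}[Regret Upper Bound of \UCB; \citealp{kim2026}, Theorem 5]
\label{thm:main}
For any MNL-MDP with Fisher information lower bound $\kappa>0$, with probability at least $1-3\delta$,
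\begin{equation}
\Reg_K\le c(B)\bigg(dH\log K\sqrt{\Sigma_K\log\frac{KH}\delta}+\kappa^{-1}d^{5/2}H^{5/2}\log^{3/2}\frac K\delta\bigg),
\label{eq:main}
\end{equation}
where $c(B)=O(\eta^2e^{3B})$ depends only on $B$.
\end{theorem}

The original statement has probability $1-5\delta$. It suppresses the dependence on $B$, and also the dependence of the second term on $\delta$; both enter its explicit formula through $\beta_{K-1}$. We deduce Theorem~\ref{thm:main} from the following bound, which also allows deterministic transitions with zero feature.

\begin{theorem}[Regret Upper Bound with Explicit Constants]
\label{thm:general}
Suppose that $\mu\in(0,1]$ satisfies
\begin{equation}
\VV_{\tb_h^\star}[\yb^\top\pb]\ge\mu\max_{s'}\big(\yb^\top\pb(s')\big)^2\qquad\text{for all $(h,s,a)$ and all }\yb\in\RR^d.
\label{eq:mu}
\end{equation}
If $K>2dH$, then with probability at least $1-3\delta$,
\[
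\Reg_K\le5\beta_KH^{3/2}\sqrt{d\ell_K\min\{K,\Sigma_K\}}+42\mu^{-1}\beta_K^2dH^2\ell_K .
\]
\end{theorem}

Definition~\ref{def:kappa} gives~\eqref{eq:mu} with $\mu=\kappa$. By~\eqref{eq:radius}, the regret is then
\[
\tilde O\big(\eta\,dH^{3/2}\sqrt{\min\{K,\Sigma_K\}}+\eta^2\kappa^{-1}d^2H^2\big).
\]
This contains the minimax rate $\tilde O(dH^{3/2}\sqrt K)$, with constants polynomial in $B$. The dependence on $H$ comes from the next lemma. Let $v_{k,h}:=\VV_{\tb_h^\star}[\hV_{k,h+1}]$, evaluated at $(s_{k,h},a_{k,h})$.

\begin{lemma}[Total Variance of the Optimistic Values]
\label{lem:variance}
In a good episode $k$, we have $\EE_k\sum_{h=1}^Hv_{k,h}\le H^2$, and $v_{k,h}\le H^2\sigma_{k,h}^2/4$ for every $h$.
\end{lemma}

Finally, we show that the qualifications in Theorem~\ref{thm:main} cannot be removed.

\begin{theorem}[Lower Bound with Small Total Variance]
\label{thm:lower}
Let $H=2m\ge4$ and $K=nm$, with integers $m$ and $n\ge d^2$. For every algorithm, there is an MNL-MDP of each of the following kinds on which $\Reg_K\ge dH^{3/2}\sqrt K/68$ with probability at least $1/24$.
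\begin{itemize}
\item[(a)] The dimension is $d$, $B=1$, and $\Sigma_K\le K$ surely. Each transition is either deterministic with zero feature, or satisfies Definition~\ref{def:kappa} with $\kappa=1/6$.
\item[(b)] The dimension is $d+1$, $B=2\log H$, and $\Sigma_K\le5K$ surely. Definition~\ref{def:kappa} holds with $\kappa=H^{-4}/24$.
\end{itemize}
\end{theorem}

Part (a) shows that the leading term of Theorem~\ref{thm:general} is tight up to logarithmic factors. Now take $d=1$, $K=H^{12}$ and $\delta=1/200$, so that $5\delta<1/24$. In both parts, the lower bound is $H^{15/2}/68$, while the bracket in~\eqref{eq:main} is $O(H^7\log^{3/2}H)$. By (a), the bound~\eqref{eq:main} fails when deterministic transitions are admitted. By (b), it fails even under Definition~\ref{def:kappa} unless $c(B)=\Omega(e^{B/4}B^{-3/2})$ along $B=2\log H$.

The explicit bound in Appendix~B.5 of \citet{kim2026} is polynomial in $B$, and is therefore false. The error is in their Lemma~6, which bounds $\sum_{k,h}v_{k,h}$ by $12eH\Sigma_K$ plus a term polylogarithmic in $K$. Its proof invokes Jensen's inequality to replace $\EE_{k,1}\hV_{k,2}(s_{k,2})$ by $\hV_{k,2}(s_{k,2})$ inside a square. That square also contains later rewards, which depend on $s_{k,2}$, so the inequality does not apply. We make no claim about their lower bound.

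\appendix

\section{Missing Proofs}

The proofs use two standard facts, Lemmas~\ref{lem:ville} and~\ref{lem:logdet}, which are stated and proved in Appendix~\ref{app:technical}.

\subsection{Proof of Lemma~\ref{lem:moment}}

Cauchy--Schwarz gives $|z|\le2B_\Phi\cdot2B_\theta=4B$. As a function of $s'$, the product $p_{\tb_h^\star}e^{-z}$ is proportional to $p_{\tb}$. Since $\EE_{\tb}[z]=0$, we get $\EE_{\tb_h^\star}[ze^{-z}]=0$. The inequality $e^{|z|}\ge1+|z|$ gives $z(1-e^{-z})\ge z^2/(1+|z|)$ for either sign of $z$. Hence
\[
\EE_{\tb_h^\star}[z]=\EE_{\tb_h^\star}\big[z(1-e^{-z})\big]\ge\frac{\EE_{\tb_h^\star}[z^2]}{1+4B},
\]
as claimed. \qed

\subsection{Proof of Theorem~\ref{thm:ellipsoid}}

Fix $h$ and drop it from the subscripts. Put $z_\nu:=\gb_\nu^\top(\tb_{\nu-1}-\tb^\star)$. The projection does not increase the $\Hb_\nu$-distance to $\tb^\star$, so expanding the square gives
\[
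\|\tb_\nu-\tb^\star\|^2_{\Hb_\nu}\le\|\tb_{\nu-1}-\tb^\star\|^2_{\Hb_{\nu-1}}+z_\nu^2-2\eta z_\nu+\eta^2\|\gb_\nu\|^2_{\Hb_\nu^{-1}}.
\]
Summing over $\nu$ and using Lemma~\ref{lem:logdet},
\begin{equation}
\sum_{\nu\le k}(2\eta z_\nu-z_\nu^2)\le\epsilon B_\theta^2+\eta^2d\ell_k.
\label{eq:ons}
\end{equation}

Let $u:=z_\nu/\eta$. Since $\eta\ge5+6B^2\ge2(1+4B)$, Lemma~\ref{lem:moment} gives $|u|\le\frac12$ and $\EE_{\nu,h}[2u^2-u]\le0$. The variable $w:=\frac23(u^2-u)$ satisfies $|w|\le|u|\le\frac12$, so
\[
e^w\le1+w+\tfrac23w^2\le1+\tfrac23(2u^2-u),
\]
and $\EE_{\nu,h}e^w\le1$. By Lemma~\ref{lem:ville}(a), with probability at least $1-\delta/H$, for all $k$,
\begin{equation}
\sum_{\nu\le k}(2z_\nu^2-2\eta z_\nu)\le3\eta^2\log(H/\delta).
\label{eq:mart}
\end{equation}
Adding~\eqref{eq:ons} and~\eqref{eq:mart} and comparing with~\eqref{eq:radius}, we obtain $\sum_{\nu\le k}z_\nu^2+\epsilon B_\theta^2\le\beta_k^2$ for all $k\ge2dH$.

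The error $\yb:=\htb_k-\tb^\star$ satisfies $\Hb_k\yb=\sum_{\nu\le k}z_\nu\gb_\nu-\epsilon\tb^\star$. By Cauchy--Schwarz,
\[
\|\yb\|_{\Hb_k}^2=\sum_{\nu\le k}z_\nu\gb_\nu^\top\yb-\epsilon\,\yb^\top\tb^\star
\le\Big(\sum_{\nu\le k}z_\nu^2+\epsilon B_\theta^2\Big)^{1/2}\|\yb\|_{\Hb_k}\le\beta_k\|\yb\|_{\Hb_k}.
\]
A union bound over $h$ finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:potential}}

Let $X_k:=\sum_h\|\gb_{k,h}\|^2_{\Hb_{k-1,h}^{-1}}$, so that $\EE_kX_k=\EE_k\sum_h\tau_{k,h}$. The choice of $\epsilon$ gives
\[
\|\gb_{k,h}\|_2^2\le4B_\Phi^2\le\epsilon/\log(1/\delta)\le\epsilon .
\]
Hence $X_k\le H/\log(1/\delta)$ and $\Hb_{k,h}\preceq2\Hb_{k-1,h}$. The latter and Lemma~\ref{lem:logdet} give $\sum_kX_k\le2dH\ell_K$. By Lemma~\ref{lem:ville}(b), with probability at least $1-\delta$, we have $\sum_k\EE_kX_k\le4dH\ell_K+2H$. This is at most $T$ because $\ell_K\ge\log3>1$. \qed

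\subsection{Proof of Lemma~\ref{lem:optimism}}

Fix $(k,h,s,a)$ and drop the subscripts. Write $V:=\hV_{k,h+1}$, $M:=\max_{s'}V(s')\le H$ and $F(\tb):=\EE_{\tb}V$. Differentiating the softmax, for all $\tb,\yb\in\RR^d$,
\[
\nabla F(\tb)=\Cov_{\tb}(\pb,V),\qquad
\yb^\top\nabla^2F(\tb)\yb=\EE_{\tb}\big[(V-\EE_{\tb}V)\,(\yb^\top\pb-\EE_{\tb}\yb^\top\pb)^2\big].
\]
The last expression has absolute value at most $M\,\VV_{\tb}[\yb^\top\pb]\le M\rho\|\yb\|_{\Hb}^2$. Thus the symmetric matrix $\Hb^{-1/2}\nabla^2F(\tb)\Hb^{-1/2}$ has operator norm at most $M\rho$. For every $\tb$ on the segment from $\htb$ to $\tb^\star$, it follows that
\[
\|\nabla F(\tb)-\nabla F(\htb)\|_{\Hb^{-1}}\le M\rho\beta .
\]
We use this first at the point given by the mean value theorem, and then at $\tb^\star$:
\[
|F(\htb)-F(\tb^\star)|\ \le\ \underbrace{\beta\|\nabla F(\htb)\|_{\Hb^{-1}}+M\rho\beta^2}_{=\,b}\ \le\ \beta\|\nabla F(\tb^\star)\|_{\Hb^{-1}}+2H\rho\beta^2 .
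\]
Therefore $F(\tb^\star)\le F(\htb)+b\le F(\tb^\star)+2b$, and both~\eqref{eq:lowerQ} and~\eqref{eq:upperQ} follow. Since $Q_h^\star=r+\PP_hV_{h+1}^\star\le H$, backward induction with~\eqref{eq:lowerQ} gives $\hV_{k,h}\ge V_h^\star$. \qed

\subsection{Proof of Lemma~\ref{lem:variance}}

Let $D_h:=H-\hV_{k,h}(s_{k,h})\in[0,H]$. The action is greedy, so~\eqref{eq:lowerQ} gives $\hV_{k,h}(s_{k,h})\ge\PP_h\hV_{k,h+1}(s_{k,h},a_{k,h})$. In other words, $\EE_{k,h}D_{h+1}\ge D_h\ge0$. Hence
\[
v_{k,h}=\EE_{k,h}D_{h+1}^2-(\EE_{k,h}D_{h+1})^2\le\EE_{k,h}D_{h+1}^2-D_h^2 .
\]
Under $\EE_k$, the sum over $h$ telescopes to at most $H^2$. The second claim follows from~\eqref{eq:sigma} with $x=2\hV_{k,h+1}/H-1$. \qed

\subsection{Proof of Theorem~\ref{thm:general}}

We work on the events of Theorem~\ref{thm:ellipsoid}, Lemma~\ref{lem:potential}, and Lemma~\ref{lem:ville}(b) applied to $\sum_h\sigma_{k,h}^2\in[0,H]$. They hold together with probability at least $1-3\delta$. Every episode $k>2dH$ is then good. Put $\beta:=\beta_K$ and $N:=\min\{K,\Sigma_K\}$. By Lemma~\ref{lem:variance},
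\begin{equation}
W:=\sum_{k>2dH}\EE_k\sum_hv_{k,h}\le H^2\min\Big\{K,\ \frac{\Sigma_K+H\log(1/\delta)}2\Big\}\le H^2(N+\beta^2T),
\label{eq:W}
\end{equation}
where the last step uses $H\le T$ and $\log(1/\delta)\le\beta^2$.

Consider the pair $(s_{k,h},a_{k,h})$ and any $\yb$ with $\|\yb\|_{\Hb_{k-1,h}}\le1$. Given the history, $\gb_{k,h}$ equals a constant minus $\pb(s_{k,h+1})$, so
\[
\VV_{\tb_h^\star}[\yb^\top\pb]\le\EE_{k,h}(\yb^\top\gb_{k,h})^2\le\tau_{k,h}.
\]
Cauchy--Schwarz gives $\Cov_{\tb_h^\star}(\yb^\top\pb,\hV_{k,h+1})\le\sqrt{v_{k,h}\tau_{k,h}}$, and~\eqref{eq:mu} gives $\max_{s'}(\yb^\top\pb(s'))^2\le\tau_{k,h}/\mu$. Maximizing over $\yb$,
\begin{equation}
\big\|\Cov_{\tb_h^\star}(\pb,\hV_{k,h+1})\big\|_{\Hb_{k-1,h}^{-1}}\le\sqrt{v_{k,h}\tau_{k,h}},\qquad \rho_{k,h}\le\tau_{k,h}/\mu .
\label{eq:both}
\end{equation}
In a good episode, optimism, telescoping, \eqref{eq:upperQ} and~\eqref{eq:both} yield
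\begin{align*}
(V_1^\star-V_1^{\pi_k})(s_{k,1})
&\le(\hV_{k,1}-V_1^{\pi_k})(s_{k,1})
=\EE_k\sum_h\big(\hQ_{k,h}-r-\PP_h\hV_{k,h+1}\big)(s_{k,h},a_{k,h})\\
&\le\EE_k\sum_h\Big(2\beta\sqrt{v_{k,h}\tau_{k,h}}+4\mu^{-1}\beta^2H\tau_{k,h}\Big).
\end{align*}
The first $2dH$ episodes cost at most $2dH^2\le\beta^2HT$. Summing over $k$, and using Cauchy--Schwarz and~\eqref{eq:W},
\[
\Reg_K\le\beta^2HT+2\beta\sqrt{WT}+4\mu^{-1}\beta^2HT\le2\beta H\sqrt{NT}+7\mu^{-1}\beta^2HT .
\]
Substituting $T=6dH\ell_K$ gives the result. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Consider a reachable set with $U\ge2$ states. In Definition~\ref{def:kappa}, take $\tb=\mathbf0$ and let $x$ be the indicator of the non-reference states. This gives $\kappa\le U^{-2}$. For $\|\tb\|_2\le B_\theta$, every state has probability at least $e^{-2B}/U$, which has two consequences.

First, suppose that $x$ vanishes at the reference state. Keeping only that state and one other state $s'$ in the variance,
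\begin{equation}
\VV_{\tb}[x]\ge\frac{e^{-2B}}U\Big((\EE_{\tb}x)^2+(x(s')-\EE_{\tb}x)^2\Big)\ge\frac{e^{-2B}}{2U}\,x(s')^2 .
\label{eq:twostates}
\end{equation}
So~\eqref{eq:mu} holds with $\mu=e^{-2B}\sqrt\kappa/2$.

Second, split the reachable set into two parts with at least $U/3$ states each. Their probabilities $q$ and $1-q$ are both at least $e^{-2B}/3$. Hence $\sigma_h^2(s,a)\ge4q(1-q)\ge\frac23e^{-2B}$, and
\begin{equation}
HK\le\tfrac32e^{2B}\,\Sigma_K .
\label{eq:nondegenerate}
\end{equation}

If $K\le2dH$, then $\Reg_K\le2dH^2$ and~\eqref{eq:main} is immediate. Otherwise, put $L:=\log(K/\delta)$. Theorem~\ref{thm:general} and~\eqref{eq:radius} give
\[
\Reg_K=O(\eta^2e^{2B})\Big(dH^{3/2}\sqrt{KL\ell_K}+\kappa^{-1/2}d^2H^2L\ell_K\Big).
\]
By the AM--GM inequality,
\[
2\kappa^{-1/2}d^2H^2L\ell_K\le\kappa^{-1}d^{5/2}H^{5/2}L^{3/2}+d^{3/2}H^{3/2}L^{1/2}\ell_K^2 .
\]
The last term is $O(dH^{3/2}\sqrt{KL})$, because $\ell_K^2=O(\sqrt{K/d})$. Now $\ell_K\le2\log K$ and~\eqref{eq:nondegenerate} give~\eqref{eq:main}. \qed

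\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Part (a).}
The states are $1,\dots,m$, $\mathsf{win}$ and $\mathsf{lose}$, and the actions are $a\in\{\pm1\}^d$. The reward is $1$ in $\mathsf{win}$ and $0$ elsewhere. Following a fixed schedule, each $j\in[m]$ is the initial state of $n$ episodes. From state $j$ at step $j$, the reachable states are $\mathsf{win}$, with feature $a/\sqrt d$, and $\mathsf{lose}$, with feature $\mathbf0$. Every other transition is a deterministic self-loop with feature $\mathbf 0$. Each episode has one random transition, so $\Sigma_K\le K$.

Let $\Delta:=d/\sqrt n\le1$. For sign vectors $u_1,\dots,u_m\in\{\pm1\}^d$, set $\tb_j^\star:=\Delta u_j/\sqrt d$ for $j\le m$, and $\tb_h^\star:=\mathbf0$ for $h>m$. We take $B_\Phi=B_\theta=1$. On $[-1,1]$, the derivative of the logistic function lies in $[\frac16,\frac14]$, which gives $\kappa=1/6$ for the random transitions.

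The logit of $\mathsf{win}$ is $\Delta a^\top u_j/d$, and reaching $\mathsf{win}$ is worth $H-j\in[m,2m]$. An action at step $j$ that differs from $u_j$ in $t$ coordinates therefore loses at least $m\Delta t/(3d)$ and at most $m\Delta$. In particular,
\[
\Reg_K\le G:=m\Delta K=dm^{3/2}\sqrt K .
\]

Flipping one coordinate of $u_j$ affects $n$ transitions and changes each logit by $2/\sqrt n$. Two Bernoulli laws whose logits differ by $\xi$ have KL divergence at most $\xi^2/8$. By the chain rule, the two laws of the whole interaction have KL divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

It follows that, for uniformly random signs, each coordinate of each decisive action is wrong with probability at least $1/4$. Some choice of signs thus has
\[
\EE\Reg_K\ge K\cdot\frac d4\cdot\frac{m\Delta}{3d}=\frac G{12}.
\]
Since $\Reg_K\le G$, we conclude that $\PP(\Reg_K\ge G/24)\ge1/24$. Finally, $G/24\ge dH^{3/2}\sqrt K/68$.

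\paragraph{Part (b).}
Append to the state a bit that is redrawn independently at every step and equals $1$ with probability $1/(H+1)$. This is again an MNL-MDP: add the next bit as a feature coordinate, with parameter $-\log H$. We may take $B_\Phi=\sqrt2$ and $B_\theta=\sqrt2\log H$. The bit affects neither the losses nor the KL divergences, so the regret bound is unchanged.

Each formerly deterministic transition now has $\sigma^2\le4/H$, so $\Sigma_K\le5K$. Every reachable set has two or four states, including one with zero feature. Averaging~\eqref{eq:twostates} over the at most three non-reference states gives Definition~\ref{def:kappa} with $\kappa=e^{-2B}/24=H^{-4}/24$. \qed

\section{Technical Results}
\label{app:technical}

\subsection{Concentration Inequalities}

Ville's inequality \citep{ville1939} states that a nonnegative supermartingale started at $1$ ever exceeds $1/\delta$ with probability at most $\delta$.

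\begin{lemma}
\label{lem:ville}
Let $(\mathcal G_k)$ be a filtration, and let $X_k$ be $\mathcal G_{k+1}$-measurable. Each of the following conclusions holds with probability at least $1-\delta$, simultaneously for all $n$.
\begin{itemize}
\item[(a)] If $\EE[e^{X_k}\mid\mathcal G_k]\le1$ for all $k$, then $\sum_{k\le n}X_k\le\log(1/\delta)$.
\item[(b)] If $0\le X_k\le R$ for all $k$, then $\sum_{k\le n}\EE[X_k\mid\mathcal G_k]\le2\sum_{k\le n}X_k+2R\log(1/\delta)$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), apply Ville's inequality to $\exp(\sum_{k\le n}X_k)$. For (b), apply (a) to $\EE[X_k\mid\mathcal G_k]/(2R)-X_k/R$. Its hypothesis holds because $e^{-x}\le1-x/2\le e^{-x/2}$ on $[0,1]$.
\end{proof}

\subsection{Elliptical Potential Lemma}

\begin{lemma}
\label{lem:logdet}
For all $k$ and $h$, we have $\sum_{\nu\le k}\|\gb_{\nu,h}\|^2_{\Hb_{\nu,h}^{-1}}\le d\ell_k$.
\end{lemma}

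\begin{proof}
Drop $h$. By the determinant formula for a rank-one update,
\[
\|\gb_\nu\|^2_{\Hb_\nu^{-1}}=1-\frac{\det\Hb_{\nu-1}}{\det\Hb_\nu}\le\log\frac{\det\Hb_\nu}{\det\Hb_{\nu-1}}.
\]
The sum is thus at most $\log\det(\Hb_k/\epsilon)$. Since $\|\gb_\nu\|_2^2\le4B_\Phi^2\le\epsilon$, the trace of $\Hb_k/\epsilon$ is at most $d+k$. The AM--GM inequality for its eigenvalues gives the claim.
\end{proof}

\subsection{The Confidence Radius}
\label{app:radius}

With $C:=(e-1)(6+8B+2B^2)$, \citet[Appendix~B.2]{kim2026} set
\[
\gamma_k:=\frac{4CB_\theta^2\epsilon}\eta+2dC\eta\log\frac{k+1}d+\Big(\frac{16CB^2}\eta+4C^2\Big)\log\frac1\delta+32B^2\log\frac d\delta .
\]
Let $k\ge2dH$. We have $\eta/2\le C\le4\eta$ and $1+B^2\le\eta$, which give the upper bound in~\eqref{eq:radius}. For the lower bound, $x:=(k+1)/d$ satisfies $x\ge2H$, so $x^4\ge8H^3x\ge H^3(1+k/d)$. Hence
\[
\beta_k^2\ge2\epsilon B_\theta^2+4\gamma_k\ge2\epsilon B_\theta^2+4\eta^2\Big(d\log x+\log\frac1\delta\Big)\ge2\epsilon B_\theta^2+\eta^2\Big(d\ell_k+3\log\frac H\delta\Big).
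\]

\end{document}
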